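# Model-Free Constrained RL with Linear Function Approximation: Minimax Rates for Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in linear MDPs with an arbitrary number $m$ of objectives and constraints. We give a model-free, simulator-free, polynomial-time algorithm whose regret and constraint violation over $K$ episodes are both
$$\tilde O\Big(\sqrt{dH^3K\,\min\{d,\log(m|\mathcal A|)\}}\Big),$$
up to an additive polynomial in $d,H,\log|\mathcal A|,\log K$. Here $d$ is the feature dimension, $H$ the horizon and $\mathcal A$ the action set. Errors may not cancel across episodes, and Slater's condition is not assumed. For every $m$, the leading term is at most the unconstrained minimax rate $\tilde O(d\sqrt{H^3K})$. The guarantee therefore extends to infinitely many constraints, and so to Lipschitz concave objectives and convex constraints on the expected features. The key tool is a law of total variance that is uniform over rewards: if the worst reward is chosen anew at every step, the variances along a policy still sum to $O(H^2\log d)$. It lets one set of regression weights serve all constraints at once.

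## 1 Introduction

Applications of constrained reinforcement learning (RL) often have one constraint per user, subgroup or resource. A single convex requirement, such as matching the feature counts of an expert, already amounts to infinitely many linear constraints. The agent must respect all of them while it explores.

Ghosh, Zhou and Shroff [1] gave the first model-free, simulator-free algorithm for linear constrained MDPs (CMDPs). For one constraint they bounded regret and violation by $\tilde O(\sqrt{d^3H^4K})$, and they asked whether the dependence on $d$ and $H$ can be improved. Without constraints, the optimal rate is $\tilde\Theta(d\sqrt{H^3K})$ [8–10]. The algorithms attaining it weight their regressions by the variance of one function, the optimal value function. A CMDP has a different optimal value function for each Lagrange multiplier, and with many constraints these form a family of dimension up to $dH$. This raises the following question:

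> *Can an agent learn under arbitrarily many constraints at the minimax rate of the unconstrained problem?*

**Contribution.** We show that it can, after a polynomial burn-in that does not depend on the number of constraints.

- We bound regret and violation by $\tilde O(\sqrt{d\kappa H^3K})$, where $\kappa=\min\{d,\log_2(m|\mathcal A|)\}$. Each episode is charged for its own worst constraint. The running time is polynomial, including in $m$.
- Since $\kappa\le d$, we obtain the minimax rate for Lipschitz concave objectives and convex constraints on the expected features (Corollary 1).
- We prove a law of total variance with the maximum over rewards inside the sum (Lemma 1). From it we build shaping potentials that have small total variance for all constraints under all nearly optimal policies (Lemma 2).

### 1.1 Related Work

The violation in [1] allows cancellation across episodes. For one constraint, later work removed cancellation in exponential time [2], with a known safe policy [3], under Slater's condition [4], and finally under feasibility alone [5]. Adversarial linear CMDPs are treated in [6]. Convex constraints and concave utilities with linear features are studied in [12, 13]. None of the published bounds we know of reaches $d\sqrt{H^3K}$ (Table 1).

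**Table 1.** Leading terms for linear MDPs, up to logarithms.

| Algorithm | Constraints | Cancellation-free | Requirement | Bound |
|---|---|---|---|---|
| [8] | none | – | – | $d\sqrt{H^3K}$ |
| [1] | one | no | Slater | $\sqrt{d^3H^4K}$ |
| [2] | one | violation only | time exponential in $H$ | $\sqrt{d^3H^4K}$ |
| [5] | one | yes | feasibility | $\sqrt{d^5H^4K}$ |
| **Theorem 1** | **any number** | yes | feasibility | $\sqrt{d\kappa H^3K}$, $\kappa\le d$ |

Several of our ingredients are known:

- Potential-based shaping is from [14], and variance reduction by a reference value function appears in [15].
- Variance and uncertainty weights are used in [8, 10], reward-free warm-ups in [17], and policy replay in [18].
- Independent samples give narrower confidence intervals for finitely many actions, as in [23].
- Lemma 6 is a barycentric spanner argument [22] that also appears in [5].
- The entropy argument in Lemma 1 follows the bound on martingales of probabilities in [16].
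- Our outer search is a level-set method [21]. Our use of soft-max policies to control covering numbers is the idea of [1].

## 2 Problem Formulation

The state space $\mathcal S$ is measurable and $2\le|\mathcal A|<\infty$. Every episode starts at $x_1$ and lasts $H$ steps, with unknown kernels $\mathbb P_h$. There are $m$ unknown deterministic signals $g_{j,h}:\mathcal S\times\mathcal A\to[0,1]$, which are observed at the visited pairs.

Let $V^\pi_{j,h}$ be the value function of signal $j$ and let $V_j^\pi=V^\pi_{j,1}(x_1)$. We write $\mathbb P_hf$ and $\mathbb V_hf$ for the conditional mean and variance of $f(x_{h+1})$. For a sequence of functions $f=(f_h)$, put
$$f(\pi)=\mathbb E_\pi\sum_hf_h(x_h,a_h),\qquad \|f\|_\Pi=\sup_\pi\mathbb E_\pi\sum_h|f_h(x_h,a_h)|.$$
The supremum runs over all history-dependent policies.

The index set $[m]$ is split into objectives $\mathcal R\ne\emptyset$ and constraints $\mathcal C$. Given $b_j^0\in[0,H]$, the problem is
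$$\text{maximize } F(\pi)=\min_{j\in\mathcal R}(V_j^\pi-b^0_j)\quad\text{subject to } V_j^\pi\ge b^0_j\ \ (j\in\mathcal C).\tag{1}$$
We assume that (1) is feasible and denote its value by $F^*$. The problem in [1] is the case $|\mathcal R|=|\mathcal C|=1$.

**Performance Metric.** The policy $\pi_k$ of episode $k$ is determined by the entire past. It may be a mixture of Markov policies, whose component is drawn at the start of the episode. We measure
$$\mathrm{Regret}(K)=\sum_{k=1}^K[F^*-F(\pi_k)]_+,\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\max_{j\in\mathcal C}[b^0_j-V_j^{\pi_k}]_+.$$
Both dominate their counterparts in [1].

**Linear Function Approximation.** We use the linear MDP model of [7], normalized as in the proofs of [1].

**Assumption 1.** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ with $\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $g_{j,h}=\langle\phi,\theta_{j,h}\rangle$. Moreover, $\|\theta_{j,h}\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

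**Dual Problem and Shortfall.** For a target level $v\in[-H,H]$, set $b_j=b_j^0+v$ on $\mathcal R$ and $b_j=b_j^0$ on $\mathcal C$.

**Definition 1.** The *shortfall* of $\pi$ is $S_v(\pi)=\max_j[b_j-V_j^\pi]_+$, and $S^*(v)=\inf_\pi S_v(\pi)$. The *cost* of a procedure is the sum of the shortfalls of the policies it plays. For $\lambda\ge0$ with $\sum_j\lambda_j\le1$, put
$$\mathcal L(\pi,\lambda)=\sum_j\lambda_j(V_j^\pi-b_j),\qquad \mathcal D(\lambda)=\max_\pi\mathcal L(\pi,\lambda).$$

We drop $v$ when it is fixed. A subscript $\lambda$ denotes the $\lambda$-combination over $j$, except that $V^*_{\lambda,h}$ is the optimal value function for the reward $g_\lambda$. When $v\ge F^*$, the shortfall bounds both the regret and the violation of an episode.

## 3 Our Approach

**Parameters.** Fix a failure probability $p\in(0,1)$ and let $\iota=\log(4dHK\log_2|\mathcal A|/p)$. The letters $C,c$ denote absolute constants.

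The notation $O^*(\cdot)$ hides a polynomial in $(d,H,\log|\mathcal A|,\iota)$ that depends neither on $m$ nor on the parameter $\Gamma$. Only finitely many such factors occur. We take $\Gamma$ to be a polynomial in the same variables that exceeds each of them by a large constant factor. We may assume $K\ge\Gamma$, since otherwise Theorem 1 is trivial. Then $\log\Gamma\le\iota$, so this choice is not circular. Set
$$\eta=\Gamma^{-24},\quad\epsilon_1=\Gamma^{-39},\quad\eta_0=\Gamma^{-40},\quad\beta=C\sqrt{\kappa\iota},\quad\gamma=\frac{c}{d^2H^2\iota^3}.$$
A procedure is *cheap* if it uses $\mathrm{poly}(\Gamma)$ episodes.

**Algorithm 1: Search for the optimal level**

1. Run the warm-up of Lemma 7. Set $\bar v=H$, $\epsilon=H/2$ and $\Delta=0$.
2. Set $v=\bar v-\Delta$ and $\pi=\mathrm{Refine}(v,\epsilon)$.
3. Play $\pi$ for $\lceil CH^2\kappa\iota/\epsilon^2\rceil$ episodes. Let $\hat S$ be its empirical shortfall.
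4. If $\hat S>7\epsilon/4$, set $\Delta\leftarrow\max\{\epsilon,4\Delta/3\}$ and go to 2.
5. If $\epsilon\le\iota^2\sqrt{d\kappa H^3/K}$, play $\pi$ in all remaining episodes.
6. Otherwise set $\bar v\leftarrow v$, $\epsilon\leftarrow\epsilon/2$, $\Delta\leftarrow0$ and go to 2.

**Shaping.** For any potentials $U_{j,h}:\mathcal S\to\mathbb R$ with $U_{j,H+1}=0$, telescoping gives
$$V_j^\pi=U_{j,1}(x_1)+(T_j-U_j)(\pi),\qquad T_{j,h}=g_{j,h}+\mathbb P_hU_{j,h+1}.\tag{2}$$
Refine fixes the potentials once. It maintains estimates $\hat Q_j$ of $T_j$, with a common width $\rho$, at an accuracy level $\delta$. These define the known pessimistic rewards
$$f_{j,1}=\hat Q_{j,1}-\rho_1-b_j-\delta,\qquad f_{j,h}=\hat Q_{j,h}-\rho_h-U_{j,h}\quad(h\ge2).$$
For a list of known rewards, **Select** runs the Primal-Dual routine below on their convex hull for $\lceil(\Gamma\delta)^{-2}\rceil$ episodes. It then applies the routine Correct to the output.

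**Algorithm 2: $\mathrm{Refine}(v,\epsilon)$**

1. If $\epsilon\ge\epsilon_1$, return the policy of Lemma 9 with $c_j=-b_j$.
2. Compute $U,\sigma,\tilde Q,\tilde\rho$ as in Lemma 2. Set $\delta=\epsilon_1$ and $(\hat Q,\rho)=(\tilde Q,\tilde\rho)$.
3. While $\delta>\epsilon/12$:
   - (a) Set $\Lambda_h=I/(dH^2)$ for all $h$, and $n_\delta=\lceil C\beta^2H^2\iota/\delta^2\rceil$.
   - (b) Put $u_h=\|\phi\|_{\Lambda_h^{-1}}$, $\rho'_h=\min\{\beta u_h,\tilde\rho_h\}$ and $\omega_h=\min\{\sigma_h^{-2},\gamma u_h^{-2}\}$.
   - (c) Put $f_{\star,h}=500(\rho_h'-\mathbf 1\{h=1\}\delta/2)$ and $\pi=\mathrm{Select}(0,f_1,\dots,f_m,f_\star)$.
   - (d) Play $\pi$ until the sum of $\omega_hu_h^2$ over the visited pairs reaches 1, for at most $n_\delta$ episodes. If it reaches 1, the round is *completed*: add $\omega_h\phi\phi^\top$ to $\Lambda_h$ for each visited pair and go to (b).
   - (e) Replay each completed round with the same policy, length and weight function. On these fresh episodes, regress $g_{j,h}+U_{j,h+1}(x_{h+1})$ on $\phi$, with these weights and ridge $1/(dH^2)$, to obtain $\hat w_{j,h}$.
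   - (f) Let $\hat Q_{j,h}=\langle\phi,\hat w_{j,h}\rangle$ where $\beta u_h\le\tilde\rho_h$, and $\hat Q_{j,h}=\tilde Q_{j,h}$ elsewhere. Set $\rho\leftarrow\rho'$ and $\delta\leftarrow\delta/2$.
4. Return $\mathrm{Select}(0,f_1,\dots,f_m)$.

**Primal-Dual Routine.** The input is a number $n$ of episodes and known rewards $\langle z,\psi_h\rangle$, where $z$ ranges over a polytope $\mathcal Z\subset\mathbb R^{d'}$. In every call, $d'$, $\|z\|$ and $\|\psi_h\|$ are $O^*(1)$. Let $B\ge1$ bound these rewards and the coordinates of $\psi_h$ in absolute value. Let $\mathrm{clip}_h$ project onto $[-B(H-h+1),B(H-h+1)]$.

The routine uses only its own episodes. Write $\phi_h^k=\phi(x_h^k,a_h^k)$, start from $\Sigma_h^1=I$, and define
$$u_h^k=\|\phi\|_{(\Sigma_h^k)^{-1}},\qquad \bar u_h^k=u_h^k(x_h^k,a_h^k),\qquad\Sigma_h^{k+1}=\Sigma_h^k+(\bar u_h^k)^{-1/2}\phi_h^k(\phi_h^k)^\top.$$
With $N_h^k(f)=1+\sum_{i<k}|f(x^i_{h+1})|$ and a radius $\beta'=O^*(1)$ fixed in Appendix C, put
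$$\hat{\mathbb P}_h^\pm f=\phi^\top(\Sigma_h^k)^{-1}\sum_{i<k}(\bar u_h^i)^{-1/2}\phi_h^if(x^i_{h+1})\ \pm\ \beta'N_h^k(f)^{1/6}u_h^k.$$

*Dual update.* Let $\Psi_k=\sum_h\psi_h(x_h^k,a_h^k)$ and $\tau=\eta^{-1/4}n^{-1/2}$. Let $\ell_k(z)=\langle z,\Psi_k\rangle+\tau\langle z,\Psi_k\rangle^2$. The multiplier $z_k$ minimizes $\tau\|z\|^2+\sum_{i<k}\ell_i(z)$ over $\mathcal Z$.

*Queries.* For $y\in\mathcal Z$, compute backwards
$$Q_h=\mathrm{clip}_h(\langle y,\psi_h\rangle+\hat{\mathbb P}_h^+V_{h+1}),\qquad V_h=\max_aQ_h.$$
Let $\pi^y$ be the soft-max of $Q$ with parameter $nH\log|\mathcal A|$. Evaluate each coordinate $r$ by
$$V^\pm_{r,h}=\big\langle\pi_h^y,\ \mathrm{clip}_h(\psi_{h,r}+\hat{\mathbb P}_h^\pm V^\pm_{r,h+1})\big\rangle.$$
Set $G(y)_r=V^+_{r,1}(x_1)$ if $(y-z_k)_r\ge0$, and $G(y)_r=V^-_{r,1}(x_1)$ otherwise.

*Policy.* Run projected online gradient descent on $\mathcal Z$, with gradients $G(y_i)$, for $I_n=O^*(n^2)$ steps. This ensures
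$$\frac1{I_n}\sum_i\langle G(y_i),y_i-y\rangle\le\frac1n\qquad\text{for all }y\in\mathcal Z.\tag{3}$$
Play the uniform mixture $\pi_k$ of the policies $\pi^{y_i}$. The output $\bar\pi$ is the uniform mixture of $\pi_1,\dots,\pi_n$.

**Correct.** Let $q=4\Gamma^2\delta/\eta\le1/2$ and start with $\pi'=\bar\pi$. For $i=0,1,\dots$, do the following.

1. Play $(1-q)\bar\pi+q\pi'$ for $2^i$ episodes.
2. Let $\hat V_j$ be the average return of signal $j$, counting episodes in which $\pi'$ was drawn as zero.
3. Replace $\pi'$ by the policy of Lemma 9 with $c_j=(\hat V_j-b_j)/q$.
4. If $2^i\ge CH^2\kappa\iota/\delta^2$, return $(1-q)\bar\pi+q\pi'$.

**Space and Time Complexities.** The algorithm never estimates $\mu_h$ and evaluates functions only at visited states. It performs $\mathrm{poly}(d,H,|\mathcal A|,m,K,\iota)$ arithmetic operations, elementary function evaluations and convex quadratic programs of polynomial size.

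## 4 Analysis

### 4.1 Main Results

**Theorem 1.** *Suppose that Assumption 1 holds and (1) is feasible. Let $\kappa=\min\{d,\log_2(m|\mathcal A|)\}$. With probability at least $1-p$, Algorithm 1 satisfies*
$$\max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\}\le C\iota^2\sqrt{d\kappa H^3K}+(2dH\iota\log_2|\mathcal A|)^C.$$

**Corollary 1.** *Let $\mathcal R$ and $\mathcal C$ be possibly infinite families of known pairs $(\theta_j,b_j^0)$ obeying Assumption 1, with (1) feasible. Then the bound of Theorem 1 is attainable with $\kappa=d$.*

*Proof.* The pairs form a bounded subset of $\mathbb R^{dH+1}$. Hence finite subfamilies approximate every map $\pi\mapsto V_j^\pi-b_j^0$ within $1/K$. Run Algorithm 1 on them. Their optimal value is at least $F^*$, so each metric grows by at most 1 on returning to the full families. ∎

We make no claim about running time for infinite families.

**Optimality.** Unconstrained learning is the case $m=1$. For large $d,H$ and $K\ge\mathrm{poly}(d,H)$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP with $2^{\Theta(d)}$ actions [10]. Over unrestricted action sets, our leading term is therefore optimal up to logarithms for every $m$.

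Tabular MDPs have $d=|\mathcal S||\mathcal A|$ and force regret $\Omega(\sqrt{dH^3K})$ when $H\gtrsim\log|\mathcal S|$ and $K\gtrsim dH$ [11]. So the leading term is also optimal when $m$ and $|\mathcal A|$ are polynomial.

**Comparison with [1, 5].** The leading term improves on [1] by a factor of at least $\sqrt{dH}$, and on [5] by at least $\sqrt{d^3H}$. The additive polynomial has a very high degree, so these are improvements for large $K$. The result of [5] also allows noisy signals, uses Markov policies, and needs a weaker normalization of $\mu_h$.

### 4.2 Outline of the Proof

The lemmas below hold on a common event of probability at least $1-p$.

**Step 1: One set of weights for all constraints.** The usual law of total variance bounds $\max_j\sum_h$. Common weights require a bound on $\sum_h\max_j$, which could be $H$ times larger. In a linear MDP, however, the next state carries at most $\log(2d)$ nats of information about the past, and this rules out such a loss.

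**Lemma 1 (Uniform total variance).** *For every Markov policy $\pi$ and every finite family of rewards with values in $[0,1]$,*
$$\mathbb E_\pi\sum_h\max_j\mathbb V_hV^\pi_{j,h+1}(x_h,a_h)\le\tfrac12H^2\log(4d).$$

This controls a policy only along its own trajectories. Averaging the value functions generated by a no-regret dynamic gives potentials that work for other policies too.

**Lemma 2 (Potentials).** *A cheap procedure computes $U_j,\tilde Q_j,\tilde\rho,\sigma$ satisfying*
$$|U_j|\le2H,\quad|\tilde Q_j-T_j|\le\tilde\rho\le3dH,\quad\|\tilde\rho\|_\Pi\le\epsilon_1,\quad\sigma_h^2\ge1+\max_j\mathbb V_hU_{j,h+1}.$$
*Moreover, every policy with $S(\pi)\le\eta$ satisfies:*

*(a) $\sigma^2(\pi)\le CH^2\log(4d)$;*

*(b) $\mathbb E_\pi|V^*_{\lambda,h}(x_h)-U_{\lambda,h}(x_h)|=O^*(\sqrt\eta)$ for all $h$, whenever $\mathcal D(\lambda)\le\eta$.*

**Step 2: Solving the shaped problem.** Estimating $T_j$ in (2) is now a regression with fixed targets. The distribution of $(x_h,a_h)$ remains unknown. By (b), however, the shaped problem is almost flat at every nearly optimal multiplier, and the Primal-Dual routine is much more accurate in such directions.

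Let $J(\pi,z)=\langle z,\psi(\pi)\rangle$ and $\mathrm{val}=\sup_\pi\min_{z\in\mathcal Z}J(\pi,z)$. Let $W_{z,h}$ be the optimal value function for reward $z$, and abbreviate $W_z=W_{z,1}(x_1)$.

**Lemma 3 (Primal-Dual).** *(a) We have $\sum_{k\le n}\big(\mathrm{val}-\min_zJ(\pi_k,z)\big)=O^*(\sqrt n)$.*

*(b) Suppose that $-\eta/4\le\mathrm{val}\le0$ and $n\ge\eta^{-3}$. Suppose also that the problem is* flat*, meaning that $\mathbb E_\pi|W_{z,h}(x_h)|=O^*(\sqrt\eta)$ for all $h$ whenever $W_z\le\eta/2$ and $\min_yJ(\pi,y)\ge-\eta/2$. Then every $z$ with $W_z\le\eta/2$ satisfies*
$$J(\bar\pi,z)\ge\mathrm{val}-O^*(\eta^{1/12}/\sqrt n).$$

At every other multiplier, some policy has a margin of order $\eta$. A small admixture of such policies repairs the larger error in those directions.

**Lemma 4 (Correct).** *Let $S^*\le s\le251\delta$. Suppose that $\mathcal L(\bar\pi,\lambda)\ge-s-\Gamma^2\delta$ for all $\lambda$, and that $\mathcal L(\bar\pi,\lambda)\ge-s$ whenever $\mathcal D(\lambda)\le\eta/4$. Then Correct returns a policy with shortfall at most $s+\delta$, at cost $CH^2\kappa\iota/\delta+\mathrm{poly}(\Gamma)$.*

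**Step 3: Combining the pieces.** Each level of Refine has $O(dH\iota)$ rounds, and each round costs $\tilde O(H^2\kappa/\delta)$ apart from cheap procedures.

**Lemma 5 (Refine).** *If $S^*(v)\le4\epsilon$, then Refine returns a policy with $S_v(\pi)\le S^*(v)+\epsilon/2$, at cost $Cd\kappa H^3\iota^3/\epsilon+\mathrm{poly}(\Gamma)$.*

Convexity of $S^*$ shows that Algorithm 1 makes $O(\iota)$ calls for each $\epsilon$, all with $v\ge F^*$. This gives Theorem 1.

## 5 Conclusion and Future Work

Over unrestricted action sets, constraints do not change the leading minimax rate of linear MDPs, however many there are. We have not obtained a moderate burn-in, nor treated adversarial initial states. It also remains open whether the factor $\sqrt{\log m}$ is needed when there are few actions and exponentially many constraints.

---

**Organization of Appendix.** Appendix A contains preliminary results. Appendices B–E prove Lemmas 1–5, and Appendix F proves Theorem 1. Appendix G states the standard facts (G1)–(G5).

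**Notations.** We analyze the algorithm as if it continued until it commits to a policy in line 5. Stopping after $K$ episodes only removes nonnegative terms. All episode and call counts below are $e^{O(\iota)}$. We apply each concentration bound conditionally on the past, with failure probability $e^{-C\iota}$, and work on the event that all of them hold.

## A Preliminary Results

**Lemma 6.** *For each $h\ge2$ there is a probability measure $\nu_h$ with $\mathbb P_{h-1}(\cdot|x,a)\le2d\,\nu_h$ for all $(x,a)$.*

*Proof.* Among the bases of the feature span that consist of features, choose one whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Let $\nu_h$ be the average of the corresponding transition laws. ∎

**Lemma 7 (Warm-up).** *A cheap procedure constructs sets $Z_h\subset\mathcal S\times\mathcal A$ with the following properties. Let $e_h$ equal $\eta_0$ on $Z_h$ and $1$ elsewhere.*

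1. *$\|e\|_\Pi\le4H^2\eta_0$.*
2. *There are known vectors with $\|\tilde\theta_{j,h}\|\le\sqrt d$ such that $\tilde g_{j,h}=\mathbf 1_{Z_h}\langle\phi,\tilde\theta_{j,h}\rangle$ obeys $|\tilde g_{j,h}-g_{j,h}|\le e_h$.*
3. *Given a bounded $f$, a further cheap procedure returns a* coarse backup *$\tilde{\mathbb P}_hf=\mathbf 1_{Z_h}\langle\phi,\tilde w\rangle$ with $\|\tilde w\|\le4\sqrt d\|f\|_\infty$ and $|\tilde{\mathbb P}_hf-\mathbb P_hf|\le\|f\|_\infty e_h$.*

*Proof.* We induct on $h$, obtaining the better accuracy $\eta'=\eta_0/(8H)$ on $Z_h$. Start from $M=\zeta I$ with $\zeta=\eta_0\eta'^2/(9d)$, and let $Z_h=\{\|\phi\|^2_{M^{-1}}\le1/\eta_0\}$.

Consider the event of staying in $Z_1,\dots,Z_{h-1}$ and then leaving $Z_h$. Value iteration with the earlier backups, clipped to $[0,1]$, estimates its maximal probability by a number $\hat p$ within $\eta_0/8$. The greedy policy achieves at least $\hat p-\eta_0/8$.

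If $\hat p\le2\eta_0$, stop. The maximal probability is then at most $3\eta_0$, and summing over $h$ gives item 1.

Otherwise play the greedy policy for $\mathrm{poly}(\Gamma)$ episodes, add the empirical second moment $\hat\Sigma_t$ of $\phi(x_h,a_h)$ to $M$, and repeat. At least an $\eta_0$ fraction of these samples lies outside $Z_h$. Thus $\mathrm{tr}(M^{-1}\hat\Sigma_t)\ge1$ and $\det M$ doubles. So there are $O(d\iota)$ repetitions.

For item 3, replay these policies and put $\tilde w=M^{-1}\sum_t\hat{\mathbb E}_t[\phi f(x_{h+1})]$. Let $w=\int f\,d\mu_h$ and let $\Sigma_t$ be the population second moments. Then
$$M(\tilde w-w)=\sum_t\big(\hat{\mathbb E}_t[\phi f]-\Sigma_tw\big)+\sum_t(\Sigma_t-\hat\Sigma_t)w-\zeta w.$$
By (G2), polynomially many samples make each of the three terms at most $\zeta\sqrt d\|f\|_\infty$ in norm. Hence $\|\tilde w-w\|\le3\sqrt d\|f\|_\infty$. The error on $Z_h$ is at most $3\sqrt{\zeta d/\eta_0}\,\|f\|_\infty=\eta'\|f\|_\infty$.

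For item 2, regress the signals on the samples that formed $M$. This gives exactly $\tilde\theta_{j,h}=(I-\zeta M^{-1})\theta_{j,h}$, whose error on $Z_h$ is at most $\sqrt{\zeta d/\eta_0}$ for every $j$. ∎

**Lemma 8.** *Take $n$ i.i.d. episodes, each carrying a flag in $\{0,1\}$. For all $j$ simultaneously, the average of the flag times the return of signal $j$ is within $CH\sqrt{\kappa\iota/n}$ of its mean.*

*Proof.* If $\kappa<d$, use Hoeffding's inequality and a union bound over $j$. Otherwise apply (G2) to the flagged features at each step, and use $\|\theta_{j,h}\|\le\sqrt d$. ∎

## B Proof of Lemmas 1 and 2

### B.1 Proof of Lemma 1

For $l>h$, let $F_{j,l,h+1}(x)=\mathbb E_\pi[g_{j,l}(x_l,a_l)\mid x_{h+1}=x]$. By Cauchy–Schwarz,
$$\mathbb V_hV^\pi_{j,h+1}\le H\sum_{l>h}\mathbb V_hF_{j,l,h+1}.$$
Fix $l$. The term with $h=l-1$ is at most $1/4$.

For $h<l$, let $p_h$ be the law of $x_l$ given $x_h$, and let $p_h'$ be its law given $(x_h,a_h)$. For $h\le l-2$, Pinsker's inequality gives
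$$\max_j\mathbb V_hF_{j,l,h+1}\le\tfrac12\mathbb E[\mathrm{KL}(p_{h+1}\|p_h')\mid x_h,a_h].$$
Since $\pi$ is Markov, the sequence $p_1,p_1',p_2,p_2',\dots$ is a martingale. Therefore
$$\mathbb E\,\mathrm{KL}(p_{h+1}\|p_h')=\mathbb E\,\mathrm{KL}(p_{h+1}\|\nu_l)-\mathbb E\,\mathrm{KL}(p_h'\|\nu_l)\le\mathbb E\,\mathrm{KL}(p_{h+1}\|\nu_l)-\mathbb E\,\mathrm{KL}(p_h\|\nu_l).$$
By Lemma 6, every divergence from $\nu_l$ lies in $[0,\log 2d]$. The sum over $h$ telescopes, so each $l$ contributes at most $H(\frac14+\frac12\log2d)\le\frac H2\log 4d$. ∎

### B.2 Proof of Lemma 2

Let $\bar\phi_h\in\mathbb R^{dH}$ contain $\mathbf 1_{Z_h}\phi$ in its $h$th block and zeros elsewhere. By Lemma 7, for all $\pi$ and $\lambda$,
$$\mathcal L(\pi,\lambda)=\langle\tilde\theta_\lambda,\bar\phi(\pi)\rangle-b_\lambda+O^*(\eta_0).\tag{4}$$

**Coarse evaluation.** For a Markov policy $\pi$, compute coordinatewise
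$$\Phi^\pi_h(x)=\sum_a\pi_h(a|x)\big(\bar\phi_h+\tilde{\mathbb P}_h\Phi^\pi_{h+1}\big)(x,a).$$
Each coordinate is bounded by $(1+\eta_0)^H\le2$. Put $\tilde V^\pi_{j,h}=\langle\tilde\theta_j,\Phi_h^\pi\rangle$ and $\tilde Q^\pi_{j,h}=\langle\tilde\theta_j,\bar\phi_h+\tilde{\mathbb P}_h\Phi^\pi_{h+1}\rangle$. Since $\|\tilde\theta_j\|_1\le dH$, backward induction gives
$$|\tilde V^\pi_{j,h}|\le2H,\qquad|\tilde Q^\pi_{j,h}-g_{j,h}-\mathbb P_h\tilde V^\pi_{j,h+1}|\le\tilde\rho_h:=3dHe_h.$$
Unrolling this bound, whose right side does not involve $j$, gives
$$\big\|\max_j|\tilde V^\pi_{j,\cdot}-V^\pi_{j,\cdot}|\big\|_\Pi=O^*(\eta_0).\tag{5}$$
By construction, there are vectors $w_j\in\mathbb R^d$ of norm $O^*(1)$ with
$$\tilde V^\pi_{j,h}(x)=\Big\langle w_j,\sum_a\pi_h(a|x)\mathbf 1_{Z_h}\phi(x,a)\Big\rangle.\tag{6}$$

Coarse backups of the pairwise products of the coordinates of $\Phi^\pi_{h+1}$ estimate all the variances $\mathbb V_h\tilde V^\pi_{j,h+1}$ on $Z_h$ within $O^*(\eta_0)\le1$. Let $s_h^\pi$ be two plus the largest estimate on $Z_h$, and $5H^2$ elsewhere. Then
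$$1+\max_j\mathbb V_h\tilde V^\pi_{j,h+1}\le s_h^\pi\le7H^2,\qquad s^\pi(\pi)\le CH^2\log(4d).\tag{7}$$
The last bound uses Lemma 1, (5), the bound on $\|e\|_\Pi$, and $\mathbb V\tilde V\le2\mathbb VV+6H\,\mathbb P|\tilde V-V|$.

**Spanning the nearly optimal multipliers.** Maintain a list of multipliers, starting with $\lambda^1=0$. Let $M=\eta^2I+\sum_i\tilde\theta_{\lambda^i}\tilde\theta_{\lambda^i}^\top$.

For each coordinate $r$ and each sign, consider the polytope $\{\lambda:\pm(M^{-1/2}\tilde\theta_\lambda)_r\ge1\}$. If it is nonempty, minimize $\mathcal D$ over it within $\eta/2$, and estimate the attained value within $\eta/2$. If the estimate is at most $2\eta$, append the multiplier and start again.

These minimizations are cheap. By (4), $\mathcal D$ is within $O^*(\eta_0)$ of a convex, $O^*(1)$-Lipschitz function of $(\tilde\theta_\lambda,b_\lambda)\in\mathbb R^{dH+1}$. Coarse value iteration and coarse evaluation give its value and a subgradient up to error $O^*(\eta_0)$. So $O^*(\eta^{-2})$ projected subgradient steps suffice.

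Each addition doubles $\det M$, so the final list has $O^*(1)$ members. Each member has $\mathcal D(\lambda^i)\le3\eta$. At termination,
$$\mathcal D(\lambda)\le\eta\quad\Longrightarrow\quad\|\tilde\theta_\lambda\|_{M^{-1}}\le\sqrt{dH}.\tag{8}$$

**Pruning.** Let $\bar\lambda$ be the average of the list, so that $\mathcal D(\bar\lambda)\le3\eta$. Run coarse value iteration for $\bar\lambda$, and let $\mathrm{gap}_h(x,a)\ge0$ be its action gaps. Telescoping gives, for every policy,
$$\mathcal L(\pi,\bar\lambda)=\mathcal D(\bar\lambda)-\mathrm{gap}(\pi)+O^*(\eta_0).\tag{9}$$
Call a policy *pruned* if it only takes actions with gap at most $\sqrt\eta$. If $S(\pi)\le\eta$, then (9) gives $\mathrm{gap}(\pi)\le5\eta$. Hence $\pi$ agrees with a pruned policy except with probability $5\sqrt\eta$.

Fix such a $\pi$, a pruned Markov policy $\pi'$ and a step $h$. Let $\pi''$ follow $\pi$ before step $h$ and $\pi'$ from then on. Put $\chi(\lambda)=\mathcal L(\pi,\lambda)-\mathcal L(\pi'',\lambda)$.

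Each $\chi(\lambda^i)$ is at least $-4\eta$. By (9), their average $\chi(\bar\lambda)$ is at most $H\sqrt\eta+6\eta$. Hence $|\chi(\lambda^i)|=O^*(\sqrt\eta)$ for every $i$. By (4), this gives $\|\bar\phi(\pi)-\bar\phi(\pi'')\|_M=O^*(\sqrt\eta)$.

Now let $\mathcal D(\lambda)\le\eta$. Then (8) gives $|\chi(\lambda)|=O^*(\sqrt\eta)$. Comparing $\pi''$ with the policy that instead switches to a $\lambda$-optimal policy at step $h$, we obtain
$$\mathbb E_\pi\big[V^*_{\lambda,h}(x_h)-V^{\pi'}_{\lambda,h}(x_h)\big]\le\mathcal D(\lambda)-\mathcal L(\pi,\lambda)+\chi(\lambda)=O^*(\sqrt\eta).\tag{10}$$
The integrand is nonnegative.

**Averaging.** Let $t_0=\lceil49H^4\log|\mathcal A|\rceil$. Generate pruned Markov policies $\pi^1,\dots,\pi^{t_0}$ by running exponential weights over the permitted actions at every state, as in [19]. The gain in iteration $t$ is the coarse estimate of the action-value function of $\pi^t$ for the reward $s^{\pi^t}$, clipped to $[0,7H^3]$. Define
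$$U_j=\frac1{t_0}\sum_t\tilde V_j^{\pi^t},\qquad\tilde Q_j=\frac1{t_0}\sum_t\tilde Q_j^{\pi^t},\qquad\sigma^2=\frac1{t_0}\sum_ts^{\pi^t}.$$
The displayed bounds of Lemma 2 follow by averaging and convexity of the variance. Part (b) follows from (5) and (10).

For any pruned $\pi$, the performance difference identity and (G4) give
$$\sigma^2(\pi)\le\frac1{t_0}\sum_ts^{\pi^t}(\pi^t)+7H^4\sqrt{\frac{\log|\mathcal A|}{t_0}}+O^*(\eta_0)\le CH^2\log(4d),$$
where the last step uses (7). Passing to a policy with $S(\pi)\le\eta$ adds at most $35H^3\sqrt\eta\le1$. This proves (a). ∎

## C Proof of Lemma 3

**Potential bound.** We have $\bar u_h^k\le1$ and $\|\Sigma_h^{k+1}\|\le\|\Sigma_h^k\|+\|\Sigma_h^k\|^{1/4}$, so $\|\Sigma_h^k\|\le k^2$. Each update multiplies the determinant by $1+(\bar u_h^k)^{3/2}$. Together with (G1), this yields
$$\sum_k(\bar u^k_h)^{3/2}=O^*(1),\qquad\sum_k\mathbb E_{\pi_k}(u_h^k)^{3/2}=O^*(1).\tag{11}$$

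**Uniform concentration.** Every function to which $\hat{\mathbb P}^\pm$ is applied is a maximum over actions, or a soft-max average, built from at most two functions of the form
$$\mathrm{clip}\big(\langle y,\psi\rangle+\langle w,\phi\rangle+t\|\phi\|_A\big).$$
Here $0\preceq A\preceq I$, and the other parameters have size $e^{O(\iota)}$. By (G5), this class has a sup-norm cover at resolution $e^{-C\iota}$ of log-cardinality $O^*(1)$.

For $w$ in the unit ball, let $c_i(w)$ be $(\bar u_h^i)^{-1/2}\langle w,\phi_h^i\rangle$ clipped to $\pm(\bar u_h^i)^{1/2}$. This coefficient is predictable and $\sqrt n$-Lipschitz in $w$. For $i<k$, the clipping is inactive whenever $\|w\|_{\Sigma_h^k}\le1$.

Let $\xi_i=f(x^i_{h+1})-\mathbb P_hf(x_h^i,a_h^i)$ and $a_i'=\mathbb P_h|f|(x_h^i,a_h^i)$. Apply (G1) to $\sum_ic_i(w)\xi_i$, over covers of $w$ and $f$. This gives
$$\Big\|\sum_{i<k}(\bar u_h^i)^{-1/2}\phi_h^i\xi_i\Big\|_{(\Sigma_h^k)^{-1}}=O^*\Big(1+\sqrt{\textstyle\sum_{i<k}\bar u_h^ia_i'}\Big).$$
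By Hölder's inequality, (11) and $a_i'\le BH$, the sum under the root is $O^*((\sum_{i<k}a_i')^{1/3})$. By (G1), uniformly over the class,
$$\sum_{i<k}a_i'=O^*(N_h^k(f)),\qquad N_h^k(f)\le2\sum_{i<k}\mathbb E_{\pi_i}|f(x_{h+1})|+O^*(1).\tag{12}$$
The ridge bias is $O^*(u_h^k)$. We can therefore fix $\beta'=O^*(1)$ so that the regression error is at most $\beta'N_h^k(f)^{1/6}u_h^k$.

Consequently, every query $y$ in episode $k$ satisfies
$$0\le Q_h-\langle y,\psi_h\rangle-\mathbb P_hV_{h+1}\le2\beta'N_h^k(V_{h+1})^{1/6}u_h^k.\tag{13}$$
In particular $V_h\ge W_{y,h}$, and so $V_1(x_1)\ge\mathrm{val}$. Summing (13) along $\pi^y$ and using (G5) gives
$$J(\pi^y,y)\ge V_1(x_1)-\tfrac1n-2\beta'\max_hN_h^k(V_{h+1})^{1/6}\,u^k(\pi^y).\tag{14}$$

The same argument shows that $\psi(\pi^y)_r$ lies in the interval $[V^-_{r,1}(x_1),V^+_{r,1}(x_1)]$, which has length $O^*(n^{1/6})u^k(\pi^y)$. Our choice of endpoints ensures
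$$\langle G(y),y-z_k\rangle\ge\langle\psi(\pi^y),y-z_k\rangle.$$
Let $\bar J_k$ be the average of $J(\pi^{y_i},y_i)$ over the queries of episode $k$. Then (3) yields
$$J(\pi_k,z_k)\ge\bar J_k-\tfrac1n,\qquad\min_zJ(\pi_k,z)\ge\bar J_k-\tfrac1n-O^*(n^{1/6})u^k(\pi_k).\tag{15}$$
The first of these inequalities contains no evaluation error.

**Proof of (a).** We have $N_h^k=O^*(n)$. By (11) and Hölder's inequality, $\sum_ku^k(\pi_k)=O^*(n^{1/3})$. Now combine (14) with the second inequality of (15) and sum over $k$.

**Proof of (b), primal part.** Call an episode *good* if $\min_yJ(\pi_k,y)\ge-\eta/2$. The terms in (a) are nonnegative, and those of the other episodes are at least $\eta/4$. As $n\ge\eta^{-3}$, at most $O^*(\sqrt n/\eta)=O^*(n\sqrt\eta)$ episodes are not good.

Consider first a query with $V_1(x_1)\le\eta/2$, so that $W_y\le\eta/2$. For every good episode $i$, the left inequality of (13) gives
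$$\mathbb E_{\pi_i}[V_h(x_h)-W_{y,h}(x_h)]\le V_1(x_1)-J(\pi_i,y)\le\eta.$$
Flatness now gives $\mathbb E_{\pi_i}|V_h|=O^*(\sqrt\eta)$. By (12), $N_h^k(V_{h+1})=O^*(n\sqrt\eta)$. Hence
$$J(\pi^y,y)\ge\mathrm{val}-\tfrac1n-O^*(\eta^{1/12}n^{1/6})\,u^k(\pi^y).$$

If instead $V_1(x_1)>\eta/2$, apply $t\le\eta/2+t^{3/2}/\sqrt{\eta/2}$ to the last term of (14). Since $\mathrm{val}\le0$, Jensen's inequality gives
$$J(\pi^y,y)\ge\mathrm{val}-\tfrac1n-O^*(n^{1/4}\eta^{-1/2})\sum_h\mathbb E_{\pi^y}(u_h^k)^{3/2}.$$

Both error terms are linear in the policy, so they can be averaged over the queries. Using (11), (15) and $n\ge\eta^{-3}$, we obtain
$$\sum_kJ(\pi_k,z_k)\ge n\,\mathrm{val}-O^*(\eta^{1/12}\sqrt n).\tag{16}$$

**Proof of (b), dual part.** We use the follow-the-leader argument of [20]. Let $\Omega_k(z)=\tau\|z\|^2+\sum_{i\le k}\ell_i(z)$ and $A_k=I+\sum_{i\le k}\Psi_i\Psi_i^\top$. Since $z_k$ minimizes $\Omega_{k-1}$ over $\mathcal Z$,
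$$\Omega_k(z_k)-\min_{\mathcal Z}\Omega_k\le\|\nabla\ell_k(z_k)\|^2_{A_k^{-1}}/(4\tau).$$
As $\tau\le\eta^{5/4}$, we have $\tau|\langle z,\Psi_k\rangle|\le1/4$. So the gradient is $\Psi_k$ times a number in $[1/2,3/2]$. Also $\sum_k\|\Psi_k\|^2_{A_k^{-1}}\le\log\det A_n=O^*(1)$. Telescoping gives
$$\sum_k\ell_k(z_k)\le\sum_k\ell_k(z)+O^*(1/\tau)\qquad\text{for all }z\in\mathcal Z.$$

For $|t|\le1/4$ we have $e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+3t^2$. Use the first with $t=\tau\langle z_k,\Psi_k\rangle$, and the second with $t=\tau\langle z,\Psi_k\rangle$ for $z$ in a cover of $\mathcal Z$. Markov's inequality for the resulting exponential supermartingales gives
$$\sum_kJ(\pi_k,z_k)\le\sum_kJ(\pi_k,z)+3\tau\sum_k\mathbb E_{\pi_k}\langle z,\Psi_k\rangle^2+O^*(1/\tau).\tag{17}$$

Now let $W_z\le\eta/2$. The reward $\langle z,\psi_h\rangle$ equals $W_{z,h}-\mathbb P_hW_{z,h+1}$ minus a nonnegative action gap. In a good episode these gaps have expected sum at most $\eta$. So flatness gives $\mathbb E_{\pi_k}|\langle z,\Psi_k\rangle|=O^*(\sqrt\eta)$.

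The second moments in (17) therefore sum to $O^*(n\sqrt\eta)$. The last two terms of (17) are then $O^*(\eta^{1/4}\sqrt n)$. Together with (16), this proves (b). ∎

**Lemma 9 (Coarse planning).** *Given real numbers $c_j$, a cheap procedure finds a policy that maximizes $\min_j(V_j^\pi+c_j)$ within $O^*(\eta_0)$.*

*Proof.* Subtract $\min_jc_j$ from every $c_j$ and cap the results at $H$. This changes the objective only by a constant. Apply Lemma 3(a), with $n=\lceil\eta_0^{-2}\rceil$, to the rewards $\tilde g_{j,h}+\mathbf 1\{h=1\}c_j$. Then use (4). ∎

## D Proof of Lemma 4

We have $\mathcal D(\lambda)\ge-S^*\ge-s$ for all $\lambda$, and $q\eta/4=\Gamma^2\delta$. Treating the cases $\mathcal D(\lambda)\le\eta/4$ and $\mathcal D(\lambda)>\eta/4$ separately, we get
$$(1-q)\mathcal L(\bar\pi,\lambda)+q\mathcal D(\lambda)\ge-s\qquad\text{for all }\lambda.$$
The value vectors of policies form a bounded convex set. By the minimax theorem,
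$$\sup_{\pi'}\min_j\big[(1-q)V_j^{\bar\pi}+qV_j^{\pi'}-b_j\big]\ge-s.$$
By Lemma 8, stage $i$ estimates every $(1-q)V_j^{\bar\pi}$ within $\delta_i=CH\sqrt{\kappa\iota/2^i}$. The next mixture therefore has shortfall at most
$$s+2\delta_i+q\,O^*(\eta_0)\le s+2\delta_i+\delta/2.$$
The stopping rule makes $\delta_i\le\delta/4$. Summing $2^{i+1}$ times the displayed bound over the stages gives $CH^2\kappa\iota/\delta$. The $O(\iota)$ calls to Lemma 9 are cheap. ∎

## E Proof of Lemma 5

The case $\epsilon\ge\epsilon_1$ is Lemma 9. Otherwise $\epsilon/24<\delta\le\epsilon_1$ throughout. Let $\Pi^\circ=\{\pi:S(\pi)\le5\epsilon\}$, which is nonempty. We maintain three invariants:

- **(I1)** $\big\|[\max_j|\hat Q_j-T_j|-\rho]_+\big\|_\Pi\le\delta$ and $0\le\rho\le\tilde\rho$.
- **(I2)** $\rho(\pi)\le\delta$ for all $\pi\in\Pi^\circ$.
- **(I3)** All regression vectors have norm $O^*(1)$.

They hold initially by Lemma 2.

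### E.1 The Selected Policies

Each $f_j$ is affine in $(\hat w_j,\tilde\theta_j,b_j)$, with coefficients that do not depend on $j$. So the rewards passed to Select have the form $\langle z,\psi_h\rangle$, with $d'=O(dH)$ and norms $O^*(1)$.

By (2) and (I1), every policy satisfies
$$V_j^\pi-b_j-2\rho(\pi)-2\delta\le f_j(\pi)\le V_j^\pi-b_j.\tag{18}$$
Since $0\in\mathcal Z$, this gives $\mathrm{val}\le-S^*$. On $\Pi^\circ$ we have $f_j(\pi)\ge-S(\pi)-4\delta\ge-124\delta$ and $f_\star(\pi)\ge-250\delta$. Hence $\mathrm{val}\ge-250\delta\ge-\eta/4$.

We next verify flatness. Let $z$ represent $\sum_j\lambda_jf_j+\lambda_\star f_\star$. Compare it with the exactly shaped reward, which equals $T_{\lambda,1}-b_\lambda$ at step 1 and $T_{\lambda,h}-U_{\lambda,h}$ afterwards. The optimal values of the latter are $\mathcal D(\lambda)$ at step 1 and $V^*_{\lambda,h}-U_{\lambda,h}$ afterwards.

The two rewards differ by $O(\epsilon_1)$ in $\|\cdot\|_\Pi$. Their optimal value functions therefore differ by $O(\epsilon_1)$ in $L^1$ under every policy, as one sees by switching to either optimal policy at step $h$. In particular, $|W_z-\mathcal D(\lambda)|\le\eta/4$. By (18), $\min_yJ(\pi,y)\ge-\eta/2$ implies $S(\pi)\le\eta$. Flatness now follows from Lemma 2(b).

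We have $n=\lceil(\Gamma\delta)^{-2}\rceil\ge\eta^{-3}$. Put $s=\delta-\mathrm{val}$. Since $\eta^{1/12}=\Gamma^{-2}$, Lemma 3 gives
$$J(\bar\pi,z)\ge-s-\Gamma^2\delta\ \text{ for all }z,\qquad J(\bar\pi,z)\ge-s\ \text{ if }\mathcal D(\lambda)\le\eta/4.\tag{19}$$
By (18) and Lemma 3(a), the Primal-Dual routine costs at most $250\delta n+O^*(\sqrt n)\le1/\delta$.

Equations (18) and (19) verify the hypotheses of Lemma 4. Select therefore returns a policy $\pi$ with
$$S(\pi)\le2\delta-\mathrm{val}\le252\delta.\tag{20}$$

Finally, suppose that some member of $\Pi^\circ$ has expected width $\rho'$ above $\delta/2$. Then $\mathrm{val}\ge-124\delta$. Apply (19) to $f_\star$, for which $\lambda=0$. This gives $\rho'(\bar\pi)\ge\delta/4$. As $q\le1/2$, the returned policy satisfies
$$\rho'(\pi)\ge\delta/8.\tag{21}$$

### E.2 The Exploration Rounds

Within a round, let $X$ be the block-diagonal matrix whose $h$th block is $\omega_h\Lambda_h^{-1/2}\phi\phi^\top\Lambda_h^{-1/2}$, evaluated at $(x_h,a_h)$. Then $0\preceq X\preceq\gamma I$ and $\mathrm{tr}X=\sum_h\omega_hu_h^2\le H\gamma$.

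A completed round doubles $\prod_h\det\Lambda_h$. Since $\omega_h\le1$, the number $R$ of completed rounds satisfies $2^R\le(1+dH^2Rn_\delta)^{dH}$. Thus $R=O(dH\iota)$. By (G1), a round lasting $n'$ episodes satisfies
$$n'\,\mathbb E_\pi\mathrm{tr}X\le3.\tag{22}$$

Considering the two possible values of $\omega_h$ shows that
$$\rho_h'\le\beta\sigma_h\sqrt{\omega_hu_h^2}+3dH\,\omega_hu_h^2/\gamma.$$
The uncompleted round has $n'=n_\delta$. By (20), Lemma 2(a) applies to its policy. Cauchy–Schwarz and (22) give
$$\rho'(\pi)\le\beta\sqrt{3\sigma^2(\pi)/n_\delta}+O^*(\delta^2)<\delta/8.$$
By (21), every policy in $\Pi^\circ$ has expected width $\rho'$ at most $\delta/2$. This is (I2) for the next level.

### E.3 The Regression

By (G3) and (22), the sums of $X$ in a completed round and in its replay differ by at most $C\sqrt{\gamma\iota}\le1/(2R)$ in operator norm. Each earlier matrix is dominated by the final $\Lambda_h$. Hence the regularized Gram matrix of the replay satisfies $\hat\Lambda_h\succeq\Lambda_h/2$.

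Fix $h$. Condition on everything before the replay and on the replayed pairs at step $h$. The next states are then independent. Fix $y\in\mathbb R^d$ and put $c_i=\omega_i\,y^\top\hat\Lambda_h^{-1}\phi_i$, where $i$ indexes the replayed episodes. The definition of the weights gives
$$\sum_ic_i^2\sigma_i^2\le2\|y\|^2_{\Lambda_h^{-1}},\qquad\max_i|c_i|\le2\sqrt\gamma\,\|y\|_{\Lambda_h^{-1}}.\tag{23}$$

For each $t\le t_0$, the family $\{\tilde V^{\pi^t}_{j,h+1}\}_j$ has a cover by its own members, at resolution $e^{-C\iota}$, of log-cardinality $O(\kappa\iota)$. Indeed, we may take all $m$ members when $\kappa<d$, and use (6) otherwise.

Let $\xi_i(f)$ be the centered value of $f$ at the $i$th next state, and let $\ell=C\kappa\iota$. Apply (G1) to the covers, using (7). Outside an event of probability $e^{-\ell}$, for all $j$ and $t$,
$$\Big|\sum_ic_i\xi_i(\tilde V_{j,h+1}^{\pi^t})\Big|\le C\sqrt{\ell\sum_ic_i^2s_i^{\pi^t}}+CH\ell\max_i|c_i|+\|y\|_{\Lambda_h^{-1}}.$$
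The last term absorbs the error of the cover.

Average over $t$. By Jensen's inequality, the average of the square roots is at most the square root with $s_i^{\pi^t}$ replaced by $\sigma_i^2$. The coefficient vector $w_{j,h}$ of $T_{j,h}$ has norm at most $3H\sqrt d$, so the ridge bias is at most $5\|y\|_{\Lambda_h^{-1}}$. Using (23) and $\gamma H^2\ell\le1$, we obtain
$$\max_j|\langle y,\hat w_{j,h}-w_{j,h}\rangle|\le\tfrac\beta2\|y\|_{\Lambda_h^{-1}}.\tag{24}$$
Applying (24) to the coordinate vectors proves (I3). For (I1) there are two cases.

*Case $\kappa=d$.* Apply (24) to a $1/2$-net of the unit sphere of $\|\cdot\|_{\Lambda_h^{-1}}$, which has at most $5^d$ points. The regression error is then at most $\beta u_h$ everywhere.

*Case $\kappa<d$.* For a fixed state $x$, a union bound gives (24) for all $y=\phi(x,a)$, except with probability $e^{-2C\iota}$. By Fubini's theorem and Markov's inequality, with probability $1-e^{-C\iota}$ the exceptional states have $\nu_h$-measure at most $e^{-C\iota}$. Here $\nu_1$ is the point mass at $x_1$. By Lemma 6, every policy visits these states with probability at most $2de^{-C\iota}$. The error on them is $O^*(1)$, so their total contribution is below $\delta/2$.

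In both cases (I1) holds at the next level.

### E.4 Output and Cost

In the final call, (18) and (I2) give $\mathrm{val}\ge-S^*-4\delta$. By (20), the output has shortfall at most $S^*+6\delta\le S^*+\epsilon/2$.

A round and its replay cost at most
$$\frac1\delta+\frac{CH^2\kappa\iota}\delta+504\,\delta n_\delta+\mathrm{poly}(\Gamma)\le\frac{CH^2\kappa\iota^2}\delta+\mathrm{poly}(\Gamma).$$
Multiplying by $R+1=O(dH\iota)$ and summing over the dyadic levels $\delta>\epsilon/24$ proves the lemma. ∎

## F Proof of Theorem 1

The function $S^*$ is nondecreasing and 1-Lipschitz. It is convex because policies can be mixed. Moreover, $S^*(F^*)=0$.

We claim that $F^*\le v\le\bar v$ and $S^*(\bar v)\le4\epsilon$ at every call. This holds initially. When it holds, Lemma 5 applies, and Lemma 8 gives $|\hat S-S_v(\pi)|\le\epsilon/4$.

If $\hat S\le7\epsilon/4$, then $S_v(\pi)\le2\epsilon$. The claim therefore persists after line 6.

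Otherwise $S^*(v)>\epsilon$, and there are two cases.

- If $\Delta=0$, the Lipschitz property gives $\bar v-F^*>\epsilon$.
- If $\Delta>0$, convexity gives $\epsilon<4\epsilon\,(v-F^*)/(\bar v-F^*)$. Equivalently, $\bar v-F^*>4\Delta/3$.

In both cases the next target is at least $F^*$. This proves the claim.

Since $\Delta\le\bar v-F^*\le2H$, there are $O(\iota)$ calls for each $\epsilon$. Since $v\ge F^*$, the cost of each call bounds both its regret and its violation. Line 3 plays a policy with shortfall at most $5\epsilon$, so it costs $CH^2\kappa\iota/\epsilon+\mathrm{poly}(\Gamma)$.

Let $\epsilon_\star=\iota^2\sqrt{d\kappa H^3/K}$. The policy of line 5 has shortfall at most $2\epsilon_\star$. Summing Lemma 5 over the dyadic values of $\epsilon$, both metrics are at most
$$\frac{Cd\kappa H^3\iota^4}{\epsilon_\star}+2K\epsilon_\star+\mathrm{poly}(\Gamma)\le C\iota^2\sqrt{d\kappa H^3K}+\mathrm{poly}(\Gamma).\qquad∎$$

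## G Supporting Results

In (G1)–(G3), let $\ell\ge1$. Each statement holds for all partial sums up to $n$, except with probability $e^{-\ell}$ times a polynomial in $n$ and the dimension.

**(G1) Freedman's inequality.** For adapted variables with $|X_i|\le B$,
$$\Big|\sum(X_i-\mathbb E_{i-1}X_i)\Big|\le C\sqrt{\ell\sum\mathrm{Var}_{i-1}X_i}+CB\ell.$$
If also $X_i\ge0$, then each of $\sum X_i$ and $\sum\mathbb E_{i-1}X_i$ is at most twice the other plus $CB\ell$.

**(G2) Hoeffding's inequality for vectors.** The average of $k\le n$ i.i.d. vectors of Euclidean norm at most $B$ is within $CB\sqrt{\ell/k}$ of its mean.

**(G3) Matrix Bernstein inequality [24].** For i.i.d. matrices with $0\preceq X_i\preceq\gamma I$,
$$\Big\|\sum_{i\le k}(X_i-\mathbb EX_i)\Big\|\le C\sqrt{\gamma\ell k\,\mathbb E\,\mathrm{tr}X_1}+C\gamma\ell.$$

**(G4) Online learning.** Over $t$ rounds with gains in $[0,B]$, exponential weights has regret at most $B\sqrt{t\log|\mathcal A|}$. Projected online gradient descent on a convex set of diameter $D$, with gradients of norm at most $B$, has regret at most $DB\sqrt t$.

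**(G5) Soft-max.** The soft-max with parameter $\alpha$ is $2\alpha$-Lipschitz from $\ell_\infty$ to $\ell_1$. Its average score is within $\log|\mathcal A|/\alpha$ of the maximum score (see [1]).
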